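# A Sharp Threshold for Weight-Independent Approximate Lifting in Ising Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate lifting speeds up belief propagation (BP) by merging atoms that behave almost alike. Early stopping and noise-tolerant hypercubes choose the groups without reading the formula weights, so one lifted network serves a whole range of weights. We determine how well any method with this property can compress the Friends and Smokers rule, that is, the ferromagnetic Ising model with evidence, on networks of bounded degree. If the range ends exactly at the tree uniqueness threshold, then error $\varepsilon$ takes $\exp(\Theta(\log^3(1/\varepsilon)))$ supernodes in the worst case, independently of the number $n$ of atoms. Early stopping can need a number doubly exponential in $1/\varepsilon^2$. If the range contains any interval above the threshold, then a small constant error takes $\Omega(n)$ supernodes in the worst case. This holds even for the average error, measured against synchronous BP started from uniform messages. On forests, where BP is exact, the same range can force $n/\mathrm{polylog}(n)$ supernodes at constant maximum error.

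## 1 Introduction

Relational probabilistic models describe very large networks with a few weighted formulas. Lifted inference tries to keep this economy during computation. Lifted BP (Singla and Domingos 2008; Kersting, Ahmadi, and Natarajan 2009) collects atoms that exchange identical messages into *supernodes*, and passes messages between these. Evidence tends to make every atom distinguishable, however, and then little is saved.

Singla, Nath, and Domingos (2014) responded by merging atoms that are only similar. Their *early stopping* halts the refinement of supernodes after a few rounds, and their *noise-tolerant hypercubes* let each block of the representation contain a few wrong tuples. They bound the error of the resulting network and report large savings. This leaves open how many supernodes a given accuracy requires, and whether a better grouping rule could always find a small network.

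Both techniques look only at the formulas and the evidence. This is useful when the weights change, as they do during learning, because the groups need not be recomputed. In this paper, we study the limits of all methods that share this property. We use the rule that friends have similar smoking habits, with at most $b+1$ friends per person. Its tree uniqueness threshold is the weight $w_c=\ln\frac{b+1}{b-1}$. Our results are as follows.

- For the weight range $[0,w_c]$, every network has a lifting with error $\varepsilon$ and $\exp(O(\log^3(1/\varepsilon)))$ supernodes (Theorem 1). The order of the exponent is optimal for every interval of weights ending at $w_c$ (Theorem 2).
- For every interval of weights above $w_c$, however short, there is a constant error at which some $n$-atom forests need $n/\mathrm{polylog}(n)$ supernodes (Theorem 3). With cycles, and synchronous BP started from uniform messages, the bound rises to $\Omega(n)$ (Theorem 4). The ground network is then optimal up to a constant factor.
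- At $w_c$, early stopping can need $\exp(\exp(\Omega(\varepsilon^{-2})))$ supernodes (Theorem 5).

Theorems 2–4 put no limit on the time spent choosing the groups, or on how their marginals are computed.

## 2 Related Work

Sen, Deshpande, and Getoor (2009) lift approximately through bisimulation, and Van den Broeck and Darwiche (2013) through low-rank approximation of the evidence. Kayali and Suciu (2022) relax color refinement to quasi-stable colorings. Luttermann et al. (2026) bound the error caused by symmetrizing nearly commutative factors. These works do not determine the number of supernodes needed for a given error in the marginals, and we know of no published bounds of that kind at or above the threshold. Informed lifted BP (Kersting et al. 2010) groups atoms by the values of their messages. Its partition depends on the weights, so our lower bounds do not apply to it.

Tatikonda and Jordan (2002), Ihler, Fisher, and Willsky (2005) and Mooij and Kappen (2007) relate convergence of BP to the decay of influence on trees. Our Lemma 1 is the error contraction of Ihler et al., expanded to third order so that it remains useful at the threshold. The same cubic term governs the analysis of critical trees by Pemantle and Peres (2010). Extending such contractions to complex weights is familiar from work on zeros of partition functions (Liu, Sinclair, and Srivastava 2019). Here we need the width of the complex region to shrink only linearly as the threshold is approached.

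Counting functions up to a given error is the subject of metric entropy (Kolmogorov and Tikhomirov 1959). The closest precedent for Theorems 1 and 2 is the $\log^3(1/\varepsilon)$ entropy of Laplace transforms of probability measures (Gao, Li, and Wellner 2010), a class that resembles our linearized messages. The geometric spacing in Theorem 2 goes back to Newman (1964). Section 6 uses von Neumann's (1956) idea of alternating majority gates with signal restoration.

## 3 Graphical Models

We consider the Markov logic network with the single formula
$$\texttt{Friends}(x,y)\Rightarrow(\texttt{Smokes}(x)\Leftrightarrow\texttt{Smokes}(y))$$
of weight $w\ge0$. The relation `Friends` is fully observed, and each friendship contributes one ground feature. A *network* is thus a finite graph whose nodes are the `Smokes` atoms. Some are *evidence* nodes, labeled $+$ or $-$, and the others are *query* nodes. All degrees are at most $b+1$, where $b\ge2$ is fixed. Implicit constants may depend on $b$.

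We measure the weight by $\theta=\tanh(w/2)$ or by $\lambda=b\theta$. The threshold is $\theta_c=1/b$, that is, $\lambda=1$. Writing messages as half log-odds, BP becomes
$$h^{t+1}_{v\to u}=\sum_{x\in nb(v)\setminus\{u\}}\varphi(h^t_{x\to v}),\qquad \varphi(h)=\operatorname{artanh}(\theta\tanh h).$$
Evidence nodes always send $\pm\infty$. Query nodes start by sending $0$, the uniform message. When the messages converge, the marginal of a query node $v$ is
$$p_v(\theta)=\tfrac12+\tfrac12\tanh\sum_{x\in nb(v)}\varphi(h_{x\to v}).$$
On forests this is the exact marginal.

For $0<\theta<1$, the function $\varphi$ is odd, increasing, $\theta$-Lipschitz, and strictly concave on $[0,\infty)$, because
$$\varphi'(x)=\theta\,\frac{1-\tanh^2x}{1-\theta^2\tanh^2x}.$$
Its $\ell$-th iterate satisfies
$$\tanh\varphi^{(\ell)}(x)=\theta^\ell\tanh x. \tag{1}$$
Messages from query nodes have absolute value at most $b\operatorname{artanh}\theta$. For $\lambda\le1$, this is at most $\ln3<1.1$.

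## 4 Lifted Belief Propagation

A *lifting* of a network is a partition of its query nodes into supernodes, together with an estimate $\hat p_X(\theta)$ for each supernode $X$ and each weight. It is *$\varepsilon$-accurate* on a set $I$ of weights if
$$|\hat p_X(\theta)-p_v(\theta)|\le\varepsilon\quad\text{for all supernodes }X,\ v\in X,\ \theta\in I.$$
The partition may depend on the network, the evidence, $\varepsilon$ and $I$, but it must be the same for all $\theta\in I$. Exact lifted BP, early stopping and noise-tolerant hypercubes all produce liftings in this sense.

Two nodes whose marginals differ by more than $2\varepsilon$ somewhere in $I$ cannot share a supernode. Our lower bounds construct large sets of such nodes.

The constructions use rooted trees in which each node has at most $b$ children and evidence occurs only at leaves. The *field* of such a tree $T$ is the converged message $h(T)$ that its root would send to a new neighbor. If $T$ stands alone, its root has marginal $\frac12+\frac12\tanh h(T)$. Reversing all evidence gives a tree $-T$ with the opposite field. By (1), a path $Y_\ell$ of $\ell$ edges ending in positive evidence has field $\operatorname{artanh}(\theta^\ell)$.

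A *$q$-frame* is a complete $b$-ary tree of height $q$. Each of its $b^q$ leaves is a *slot*, which may be replaced by the root of another tree. An unused slot is a query leaf and has field $0$.

## 5 Lifting up to the Threshold

### Probe Lifting

At $\lambda=1$, the effect of evidence no longer decays exponentially with distance. A weaker contraction survives.

**Lemma 1.** *Let $\lambda\in[0,1]$ and $|x-x'|\le D\le2.2$. Then $b|\varphi(x)-\varphi(x')|\le D-D^3/32$.*

*Proof.* Since $\varphi'$ is even and nonincreasing in $|x|$, the left side is at most $2b\varphi(D/2)$. On $[0,1.1]$ we have $\tanh^2x\ge x^2/2$. As $\theta\le1/2$,
$$b\varphi'(x)\le1-\tfrac34\tanh^2x\le1-\tfrac38x^2.$$
Integrating gives $b\varphi(x)\le x-x^3/8$. Set $x=D/2$. □

Hence $D_t=\sup_s\max_e|h_e^{t+s}-h_e^t|$, taken over messages from query nodes, satisfies $D_{t+1}\le D_t-D_t^3/32$ and tends to $0$. So BP converges for $\lambda\in[0,1]$. Write $h_e(\lambda)$ for the limit on the directed edge $e$.

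**Lemma 2.** *Let $0<\delta\le1$, and let $e$ leave a query node. Then $h_e(\lambda)$ extends to an analytic function, bounded by $1.1$, on the complex disc $|\lambda-(1-\delta)|<\delta/10$.*

*Proof.* Put $y_0=\sqrt\delta/4$. We show by induction on $t$ that all messages from query nodes are analytic on the disc and have $|\operatorname{Im}h^t_e|\le y_0$. This holds at $t=0$.

Let $h$ be an incoming message, $z=\tanh h$ and $r=|z|$. If $h$ is finite, then $r<1$ and $|\operatorname{Im}z|=\frac12|\tan(2\operatorname{Im}h)|(1-r^2)$. Since $\tan u\le u(1+u^2)$ on $[0,\frac12]$,
$$|\operatorname{Im}z|\le y_0(1+\delta/4)(1-r^2).$$
This also holds for evidence, where $z=\pm1$. Therefore
$$\begin{aligned}|\operatorname{Im}(\lambda z)|&\le(1-\delta)|\operatorname{Im}z|+\delta r/10\\&\le y_0\big[(1-\tfrac34\delta)(1-r^2)+\tfrac25\sqrt\delta\,r\big]\\&\le y_0\big[1-\tfrac38\delta-\tfrac12r^2+\tfrac15\delta+\tfrac15r^2\big]\le y_0(1-r^2/4).\end{aligned}$$
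The third line bounds a product of two numbers in $[0,1]$ by their mean.

On the disc $|\lambda|\le1$, so $\zeta=\lambda z/b$ has $|\zeta|\le r/2$. Thus $\varphi(h)=\operatorname{artanh}\zeta$ is analytic, and
$$|\operatorname{Im}\varphi(h)|\le\frac{|\operatorname{Im}\zeta|}{1-|\zeta|^2}\le\frac{y_0}b.$$
Summing at most $b$ such terms completes the induction.

Each term also has modulus at most $\operatorname{artanh}(1/b)$, so $|h^t_e|\le1.1$. The iterates converge on a real segment of the disc, and Vitali's theorem gives an analytic limit. □

Lemma 2 lets us recognize similar messages by testing a few weights, placed more densely near the threshold.

**Algorithm 1** ProbeLift(network, accuracy $\varepsilon$)

```
η ← ε³/288;  k ← ⌈log₂(4.4/η)⌉
for δ = 1, 29/30, (29/30)², ... while δ > η³ do
  Add the k Chebyshev nodes of [1 − δ, 1 − 29δ/30] to the probes
end for
Put two messages from query nodes in the same class if
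  ⌊2k·h(λ)/η⌋ is equal for them at every probe λ
Put the messages from evidence nodes in two classes, by sign
n(α, β) ← mean, over messages in class α, of the number of
  class-β messages in their update
Put two query nodes in the same supernode if they receive
  the same multiset of classes
```

Lifted BP on the result keeps one value per class. The evidence classes stay at $\pm\infty$. The others start at $0$ and follow
$$\hat h^{t+1}_\alpha=\sum_\beta n(\alpha,\beta)\,\varphi(\hat h^t_\beta).$$
A supernode computes its marginal from the classes it receives. Averaging the counts follows Singla, Nath, and Domingos (2014), with one difference. We average after excluding the recipient of the message, so the coefficients are nonnegative and sum to at most $b$.

**Theorem 1.** *For every network and every $0<\varepsilon<1/2$, Algorithm 1 produces $\exp(O(\log^3(1/\varepsilon)))$ classes and supernodes. Lifted BP on them converges and is $\varepsilon$-accurate on $[0,\theta_c]$.*

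*Proof.* There are $O(\log^2(1/\varepsilon))$ probes, and each rounded value has $O(k/\eta)$ possibilities. This bounds the number of classes. A supernode is specified by at most $b+1$ classes, which gives the size bound. Convergence follows from Lemma 1 as it did for ground BP.

Let $e,e'$ leave query nodes and lie in one class, and put $f=h_e-h_{e'}$. Consider one of the intervals, of length $\delta/30$. Each of its points is at distance at least $\delta/15$ from the boundary of the disc in Lemma 2, so Cauchy's estimate gives $|f^{(k)}|/k!\le2.2(15/\delta)^k$. Hence $f$ differs from its interpolant at the $k$ probes by at most $2.2\cdot2^{-k}\le\eta/2$.

At the probes $|f|\le\eta/(2k)$. The Lebesgue constant of $k$ Chebyshev nodes is at most $1+\frac2\pi\ln k\le k$, so the interpolant is bounded by $\eta/2$. Thus $|f|\le\eta$ on $[0,1-\eta^3]$.

Now let $1-\eta^3\le\lambda\le1$. Since $|\partial\varphi/\partial\theta|\le4/3$, Lemma 1 shows that $D=\max_e|h_e(\lambda)-h_e(1-\eta^3)|$ satisfies
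$$D\le D-D^3/32+\tfrac43\eta^3.$$
So $D\le4\eta$, and $|f|\le9\eta$ on all of $[0,1]$.

Finally, fix $\lambda\in[0,1]$. Let $E$ be the largest difference between a converged message from a query node and the converged value of its class. By Lemma 1, $\hat h_\alpha$ is within $E-E^3/32$ of the mean of $h_e$ over $e\in\alpha$. That mean is within $9\eta$ of every member of the class. Therefore $E^3\le288\eta=\varepsilon^3$, and each marginal is off by at most $\frac12(b+1)\theta E\le\varepsilon$. □

Algorithm 1 runs ground BP at the probes. Theorem 1 therefore bounds the size of a reusable network, and does not promise a speedup for a single query.

### A Matching Lower Bound

On weak signals, a frame acts almost linearly.

**Lemma 3.** *Let $\Lambda=\max(1,\lambda)$. Suppose the slots of a $q$-frame have fields $x_i$ with $|x_i|\le a$. Then its field $h$ satisfies*
$$|h|\le\Lambda^qa\qquad\text{and}\qquad\Big|h-\theta^q\sum_ix_i\Big|\le q\Lambda^{3q}a^3.$$

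*Proof.* For $x\ge0$ we have $\theta(x-x^3/3)\le\theta\tanh x\le\varphi(x)\le\theta x$. So fields $j$ levels above the slots are bounded by $\Lambda^ja$. Their largest deviation $e_j$ from the linear recursion satisfies $e_0=0$ and $e_{j+1}\le\Lambda e_j+\Lambda^{3j+1}a^3/3$. The claim follows by induction. □

We also use Müntz's distance formula (see Borwein and Erdélyi 1995). For distinct integers $j_i\ge0$, put $s_i=j_i+\frac12$. The distance in $L^2[0,1]$ from $\lambda^{j_i}$ to the span of the other $\lambda^{j_l}$ equals
$$(2s_i)^{-1/2}\prod_{l\ne i}\frac{|s_i-s_l|}{s_i+s_l}. \tag{2}$$

**Theorem 2.** *Fix $0\le\theta_0<\theta_c$. For all small enough $\varepsilon$, there is a forest on which every lifting that is $\varepsilon$-accurate on $[\theta_0,\theta_c]$ has $\exp(\Omega(\log^3(1/\varepsilon)))$ supernodes.*

*Proof.* Let $k$ be a large integer. Choose $k^2$ exponents as follows: $j_1=k^2$, and $j_{i+1}$ is the least integer with $s_{i+1}\ge e^{1/k}s_i$. Then $s_{i+1}\le e^{1/k}s_i+1\le e^{2/k}s_i$, so every $s_i$ is at most $S=(k^2+1)e^{2k}$.

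The $l$-th factor of the product in (2) is at least $\tanh(|i-l|/2k)$. Moreover,
$$\sum_{r\ge1}\ln\coth\frac r{2k}\le2k\int_0^\infty\ln\coth u\,du=\frac{\pi^2k}4.$$
Hence (2) is at least $(2S)^{-1/2}e^{-\pi^2k/2}\ge e^{-7k}$.

For $c\in\{0,\dots,2^k-1\}^{k^2}$, put $P_c(\lambda)=\sum_ic_i\lambda^{j_i}$. If $c\ne c'$, then $P_c-P_{c'}$ has a nonzero integer coefficient, so its $L^2$ norm is at least $e^{-7k}$. Some $\lambda\in[0,1]$ therefore satisfies
$$|P_c(\lambda)-P_{c'}(\lambda)|\ge e^{-7k}. \tag{3}$$
The left side is at most $k^22^k\lambda^{k^2}\le e^{2k}\lambda^{k^2}$, so this $\lambda$ is at least $e^{-9/k}$. For large $k$, the corresponding $\theta$ lies in $[\theta_0,\theta_c]$ and is at least $1/(2b)$.

We now realize $P_c$ by a tree. Let $a=\operatorname{artanh}(\theta^\ell)$, with $\ell$ chosen below. Let $E_j$ be a $j$-frame with $Y_\ell$ in every slot. By Lemma 3, its field is at most $a$ and is within $ja^3$ of $\lambda^ja$. Take the least $q$ with $b^q\ge k^22^k$, and let $T_c$ be a $q$-frame holding $c_i$ copies of $E_{j_i}$ for each $i$. Lemma 3 gives
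$$|h(T_c)-\theta^qaP_c(\lambda)|\le(q+S)a^3.$$

Since $a\le2^{1-\ell}$, some $\ell=O(k)$ ensures $4(q+S)a^2\le(2b)^{-q}e^{-7k}$ for all $\theta\le\theta_c$. At the weight in (3),
$$|h(T_c)-h(T_{c'})|\ge\tfrac12\theta^qa\,e^{-7k}\ge\tfrac12(2b)^{-q-\ell}e^{-7k}.$$
Both fields lie in $[0,1]$, so the root marginals differ by at least $e^{-Ck}$ for a constant $C$. Take the largest $k$ with $e^{-Ck}>2\varepsilon$. In the disjoint union of the $2^{k^3}$ trees $T_c$, no two roots can share a supernode. □

Intuitively, there are about $\log(1/\varepsilon)$ relevant scales of distance to the threshold. Each scale supports about $\log(1/\varepsilon)$ independent coefficients, and each coefficient carries about $\log(1/\varepsilon)$ bits.

## 6 Lifting above the Threshold

Fix a closed interval $J\subset(\theta_c,1)$ of positive length. In this section, constants depend only on $b$ and $J$, and estimates are uniform over $\theta\in J$. Let $H=b\operatorname{artanh}(\max J)$, which bounds all messages from query nodes.

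### Forests

Above the threshold, trees can amplify a faint signal to constant strength. This lets them compute any Boolean function of the weight on a grid. Call a tree *level*, of height $D$, if all its evidence is at depth $D$ and no node is deeper.

**Lemma 4.** *There are constants $c,C>0$ with the following property. For each $M\ge2$ there are test weights $\theta_1,\dots,\theta_M\in J$ such that, for every $\sigma\in\{\pm1\}^M$, some level tree $T_\sigma$ with at most $M^C$ nodes has $\sigma_ih(T_\sigma)\ge c$ at $\theta_i$ for all $i$.*

*Proof.* We build amplifiers, gates and comparators, and then combine them.

*Amplifiers.* Filling an $r$-frame with copies of a tree applies $\psi=b\varphi$ to its field $r$ times. Since $\psi'(0)>1$, the map $\psi$ has a unique positive fixed point $h^*=h^*(\theta)$. Call a field *clean* if its absolute value lies in $[0.8h^*,1.2h^*]$.

By strict concavity and compactness, there is a constant $\kappa>0$ such that $\psi(x)\ge(1+\kappa)x$ on $[0,0.8h^*]$ and $\psi(x)\le(1-\kappa)x$ on $[1.2h^*,\infty)$. Positive iterates move toward $h^*$ without crossing it, and $\psi\le H$. So a field with $|x|\ge u$, where $0<u\le1/2$, becomes clean after $O(\log(1/u))$ amplification steps. It keeps its sign, and further steps keep it clean. We use such steps freely to equalize heights. Amplifying a single evidence node gives clean constants of either sign.

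*Gates.* Take three level trees of equal height with clean fields $x_1,x_2,x_3$. Give a new root two children. Attach the first two trees to one child and the third tree to the other. The new field is
$$\varphi\big(\varphi(x_1)+\varphi(x_2)\big)-\varphi\big(-\varphi(x_3)\big).$$
By concavity, each $|\varphi(x_i)|$ lies between $0.8\varphi(h^*)$ and $1.2\varphi(h^*)$. So $\sum_i\varphi(x_i)$ has the majority sign and absolute value at least $0.4\varphi(h^*)$. Since $\varphi'$ is bounded below on $[-H,H]$, the new field has the majority sign and is bounded away from $0$. After $O(1)$ amplification steps it is clean. Making one input a constant gives AND and OR, each adding $O(1)$ to the height.

*Comparators.* Let $Y'_\ell$ be $Y_\ell$ with its evidence leaf doubled. By (1), its field is $\operatorname{artanh}(g(\theta)\theta^\ell)$, where $g(\theta)=2/(1+\theta^2)$ is strictly decreasing and lies in $(1,2)$.

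Put $N=\lfloor b^q/3\rfloor$. For some $q=O(\log M)$, the interval $Ng(J)$ contains $M$ half-integers $N_i+\frac12$. Define the test weights by $Ng(\theta_i)=N_i+\frac12$.

For an integer $N'\in[N,2N]$, place $N$ copies of $Y'_\ell$ and $N'$ copies of $-Y_\ell$ in a $q$-frame. This tree is level. By Lemma 3, its field is
$$\theta^{q+\ell}\big(Ng(\theta)-N'\big)+O(qb^{3q}\theta^{3\ell}).$$
At every test weight, the first term has absolute value at least $b^{-q}\theta^\ell/2$. As $\max J<1$, some $\ell=O(q)$ makes the error at most half of this. The field then has the sign of $Ng(\theta)-N'$ and absolute value at least $M^{-O(1)}$. After $O(\log M)$ amplification steps it is clean at all test weights. Reversing the evidence reverses the comparison.

*Assembly.* Among the test weights, $\theta_i$ alone satisfies both $Ng(\theta)>N_i$ and $Ng(\theta)<N_i+1$. Take a balanced OR of these conjunctions over all $i$ with $\sigma_i=1$, or the negative constant if there are none. The result is a level tree of height $O(\log M)$, so it has $M^{O(1)}$ nodes. □

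**Theorem 3.** *There are $\varepsilon,C'>0$, depending on $b$ and $J$, such that for all large $n$ some $n$-node forest needs at least $n/(\log n)^{C'}$ supernodes in every lifting that is $\varepsilon$-accurate on $J$.*

*Proof.* Take the largest $M$ with $2^MM^C\le n$. Form the disjoint union of all the trees $T_\sigma$, and add isolated nodes to reach $n$. Any two roots have marginals at least $\tanh c$ apart at some test weight. For $\varepsilon<\frac12\tanh c$, the lifting therefore needs $2^M>n/(2(M+1)^C)$ supernodes, and $M\le\log_2n$. □

### Networks with Cycles

Theorem 3 loses a polylogarithmic factor because each distinguished node has a tree of its own. To remove the loss, we use only $O(K)$ trees, arranged as rows and columns, and combine their signals at $K^2$ crossings. Distributing a signal makes it faint, so we restore it with small cyclic amplifiers.

The difficulty is that BP messages travel both ways. Amplifiers that meet at a crossing could corrupt each other while their signals are still faint. We cancel this interference by pairing every tree with its negative.

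**Theorem 4.** *There are $\varepsilon,c'>0$, depending on $b$ and $J$, such that for all large $n$ there are an $n$-node network and a set $W\subset J$ of $O(\log n)$ weights with the following properties.*

1. *Synchronous ground BP, started from uniform messages, converges at every weight in $W$.*
2. *Every lifting with at most $c'n$ supernodes has absolute error greater than $\varepsilon$, on average over all query nodes and all weights in $W$.*

*Proof.* We describe the network and then analyze BP on it in four steps.

*Cells.* Take copies of the complete graph on $b+2$ nodes, each with one edge deleted, and join them cyclically into a $(b+1)$-regular graph. Subdivide one joining edge with two new nodes, the *inlet* and the *outlet*. We call this graph a *cell*. All its nodes are query nodes.

Let $B$ be the non-backtracking matrix of a cell, so that $(By)_{v\to u}=\sum_{x\in nb(v)\setminus\{u\}}y_{x\to v}$. We use two facts about connected graphs that have minimum degree at least two and are not cycles. The matrix $B$ is irreducible (Kotani and Sunada 2000). If there are $m$ edges, its spectral radius $\rho$ is at least $\prod_v(\deg v-1)^{\deg v/2m}$ (Alon, Hoory, and Linial 2002).

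For a cell this gives $\rho\ge b^{1-2/m}$. We fix a cell large enough that $\rho\min J>1$. It contains cycles of lengths 3 and 4, so some power $B^R$ is entrywise positive. Let $\pi>0$ satisfy $B\pi=\rho\pi$ and $\max_e\pi_e=1$.

Choose constants $a_0,\delta>0$ and $0<c_0<1$ such that
$$\rho\varphi(x)\ge(1+2\delta)x\ \text{ on }[0,a_0],\qquad\varphi(x)\ge c_0x\ \text{ on }[0,H].$$
With $\varphi$ applied entrywise, the first inequality gives
$$B\varphi(\alpha\pi)\ge(1+2\delta)\alpha\pi\qquad(0\le\alpha\le a_0). \tag{4}$$
Put $\gamma=\min(a_0/H,\ c_0^R/2)$.

*Wires.* A *wire* is a path of $L$ edges, where $L\ge R$ is even. If a message $x$ enters a wire, then $L$ steps later the *output* $\varphi^{(L)}(x)$ appears in the updates at the other end. This map is $\omega$-Lipschitz, where $\omega=\theta^L$. We require, throughout $J$,
$$2\omega<1,\qquad2\omega\le\delta\gamma\min_e\pi_e,\qquad2\omega R\le c_0^R/2. \tag{5}$$
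Steps 3 and 4 also need $\omega$ to be smaller than certain constants that do not depend on $L$ or $n$. So $L$ can be taken to be a constant.

*The network.* Let $K\ge2$ be a power of two. By the Gilbert–Varshamov bound, there are $K$ words in $\{\pm1\}^M$, with $M=O(\log K)$, at pairwise Hamming distance at least $M/4$. Let $W$ consist of the $2M$ test weights of Lemma 4. Each word $z$ defines a *row* with sign pattern $(z,\mathbf 1)$ and a *column* with sign pattern $(\mathbf 1,z)$.

A row or column with pattern $\sigma$ has two *branches*. The first is built on $T_\sigma$ and the second on $-T_\sigma$. In each branch, a wire joins the root of this tree to the top of a complete binary tree with $K$ leaves, whose edges are wires. These wires form the *distribution tree*. Each of its leaves is the inlet of a new cell. Cells in a row branch are indexed by the columns, and vice versa.

For each row $i$ and column $j$, add a *ring* of four nodes joined cyclically by four wires. Four further wires connect these nodes, in cyclic order, to the outlets of:

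1. cell $j$ in the first branch of row $i$;
2. cell $i$ in the first branch of column $j$;
3. cell $j$ in the second branch of row $i$;
4. cell $i$ in the second branch of column $j$.

The *readout* $v_{ij}$ is the midpoint of the wire between the first two ring nodes. All degrees are at most $b+1$. The number of nodes is $O(K^2)+K(\log K)^{O(1)}=O(K^2)$. Choose the largest $K$ for which it is at most $n$, and pad with isolated nodes. Then $K^2=\Omega(n)$.

Fix $\theta\in W$. Exchanging all pairs of branches and turning every ring halfway is an automorphism that reverses the evidence. It therefore negates every message at every time. Call a branch, and its cells, *positive* if its tree has positive field. Every other branch is the mirror image of a positive one.

In a given cell, let $x^t$ be the vector of internal messages. Put $X_t=\max_{\tau\le t}\|x^\tau\|_\infty$, with $X_t=0$ for $t\le0$. Then
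$$x^{t+1}=B\varphi(x^t)+u^t, \tag{6}$$
where $u^t$ holds the wire outputs on edges leaving the inlet or the outlet, and is zero elsewhere. Note that $\|u^t\|_\infty\le\omega H$.

*Step 1: the outlet entries of $u^t$ have absolute value at most $2\omega X_{t-L}$.*

By the mirror symmetry, the cell's ring is driven from its four outlets by message sequences $(f,f',-f,-f')$ in cyclic order, where $f$ comes from the cell itself. Compare it with a ring driven by $(0,f',0,-f')$. That system is unchanged if we reflect it through its first and third nodes and negate all messages. So its first node always sends $0$ toward the cell.

By induction on $\tau$, corresponding messages entering any wire at time $\tau$ differ between the two systems by at most $\max_{s\le\tau}|f^s|$. This is clear at the outlets. A ring node adds two wire outputs, so there it follows from $2\omega<1$.

Finally, $|f^s|\le2X_{s-1}$, and the outlet entries of $u^t$ come from the message that entered the wire at time $t+1-L$. This proves the claim, regardless of the size of $f'$.

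*Step 2: positive cells grow to a constant positive level.*

We show by induction on $t$ that, in a positive branch, all messages in the distribution tree are nonnegative and every cell satisfies
$$x^t\ge\gamma X_{t-R}\,\pi. \tag{7}$$
Both statements hold at $t=0$. Suppose they hold through time $t$. Because the branch's tree is level, its root sends $0$ until all the evidence arrives at once, and sends its positive field afterward. So the distribution tree's messages are nonnegative at time $t+1$. The inlet entries of $u^\tau$ are also nonnegative for $\tau\le t$.

Put $X=X_{t+1-R}$. By Step 1 and $L\ge R$, every entry of $u^\tau$ is at least $-2\omega X$ for $\tau\le t$. There are two cases.

If $X=X_{t-R}$, then $x^t\ge\gamma X\pi$ and $\gamma X\le a_0$. By (4), (5) and (6),
$$x^{t+1}\ge(1+2\delta)\gamma X\pi-\delta\gamma X\pi\ge\gamma X\pi.$$

Otherwise $X=x^{t+1-R}_{e_0}$ for some edge $e_0$. Every edge $e$ is reached from $e_0$ by a non-backtracking walk of exactly $R$ steps. Internal messages are nonnegative through time $t$, so each message along the walk is at least $c_0$ times the preceding one, minus $2\omega X$. Hence
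$$x_e^{t+1}\ge(c_0^R-2\omega R)X\ge\gamma X.$$
This proves (7).

The positive field of the tree eventually reaches every inlet, so $X_\infty=\lim_tX_t>0$. Put $\alpha=\liminf_t\min_ex_e^t/\pi_e$ and $\alpha'=\min(\alpha,a_0)$. By (7) and $\gamma H\le a_0$, we have $\alpha'\ge\gamma X_\infty>0$. Taking lower limits in (6) gives
$$\alpha\ge(1+2\delta)\alpha'-\delta\gamma X_\infty\ge(1+\delta)\alpha'.$$
This forces $\alpha>a_0$. So every internal message of a positive cell has lower limit at least $c_1=a_0\min_e\pi_e$, a constant independent of $L$.

*Step 3: BP converges, and all positive cells nearly agree.*

By strict concavity, there is a constant $0<\xi<1$ with $x\varphi'(x)\le(1-\xi)\varphi(x)$ on $[c_1,H]$. Suppose vectors $c_1\le\underline x\le\overline x\le H$ satisfy
$$\underline x\ge B\varphi(\underline x)+\underline u,\qquad\overline x\le B\varphi(\overline x)+\overline u,\qquad\|\underline u\|_\infty\le\omega H.$$
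Let $r=\max_e(\overline x_e-\underline x_e)/\underline x_e$. Concavity gives $\varphi(\overline x)-\varphi(\underline x)\le(1-\xi)r\varphi(\underline x)$. At a maximizing edge,
$$r\underline x_e\le(1-\xi)r(\underline x_e+\omega H)+\|\overline u-\underline u\|_\infty.$$
If $\omega H\le\xi c_1/2$, it follows that
$$\|\overline x-\underline x\|_\infty\le rH\le C_1\|\overline u-\underline u\|_\infty,\qquad C_1=\frac{2H}{\xi c_1}. \tag{8}$$

The *oscillation* of a message is its upper limit minus its lower limit. Let $d$ be the largest oscillation inside any cell, and let $d'$ be the largest oscillation of a message entering a wire. Such a message has oscillation $0$ at the root of a level tree, at most $2d$ at an inlet or outlet, and at most $2\omega d'$ elsewhere. Hence $d'\le2d$.

Apply (8) in each positive cell to the lower and upper limits of $x^t$ and $u^t$. With the mirror symmetry, this gives $d\le2C_1\omega d$. So $d=d'=0$ for small $\omega$. The remaining messages lie along wires or inside the level trees, and they converge as well. This proves the first claim of the theorem.

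Now apply (8) to the entrywise minimum and maximum of the limit vectors over all positive cells, with $\underline u=-\omega H\mathbf 1$ and $\overline u=\omega H\mathbf 1$. These vectors agree up to $O(\omega)$. So there is a number $y=y(\theta)\ge2\varphi(c_1)$ such that every positive cell sends $y+O(\omega)$ toward its ring. The constants in $O(\omega)$, here and below, do not depend on $L$ or $n$.

*Step 4: the readouts are far apart.*

Let $s_i,s'_j\in\{\pm1\}$ be the signs of row $i$ and column $j$ at $\theta$. Messages entering ring wires are at most $2\omega H$ in absolute value, so the outputs of these wires are $O(\omega^2)$. By (1), the first two ring nodes therefore send
$$\omega\big(s_i\tanh y+O(\omega)\big)\quad\text{and}\quad\omega\big(s'_j\tanh y+O(\omega)\big)$$
toward the readout. Applying (1) along the remaining $L/2$ edges,
$$p_{v_{ij}}(\theta)=\tfrac12+\tfrac12\omega^{3/2}\big[(s_i+s'_j)\tanh y+O(\omega)\big].$$
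Fix $L$ large enough. Then there is a constant $\Delta>0$ such that two readouts with different values of $s_i+s'_j$ have marginals at least $\Delta$ apart.

By the choice of patterns, any two readouts have different values of $s_i+s'_j$ on at least one eighth of $W$. If they share a supernode, their mean errors over $W$ add up to at least $\Delta/8$. So each supernode contains at most one readout with mean error below $\Delta/16$.

With at most $K^2/2$ supernodes, at least $K^2/2$ readouts have mean error at least $\Delta/16$. The average over all query nodes is then at least $K^2\Delta/(32n)=\Omega(1)$. □

The number of weights in Theorem 4 has the least possible order. Sorting the nodes by their rounded marginals gives an $\varepsilon$-accurate lifting on $W$ with at most $\lceil1/\varepsilon\rceil^{|W|}$ supernodes, so a linear lower bound needs $|W|=\Omega(\log n)$.

## 7 Comparison with Early Stopping

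For our formula, lifted network construction is color refinement, and each round looks one edge further. On a forest, two nodes share a supernode after $k$ rounds exactly when their depth-$k$ neighborhoods, including evidence, are isomorphic.

**Theorem 5.** *For all small enough $\varepsilon$, there is a forest on which early stopping needs $\exp(\exp(\Omega(\varepsilon^{-2})))$ supernodes to be $\varepsilon$-accurate at $\theta_c$, whichever round it stops at.*

*Proof.* Let $r$ be the largest integer with $(r+1)^{-1/2}>2\varepsilon$. Take one complete $b$-ary tree of height $r$ for each assignment of evidence to all its leaves, up to isomorphism.

Let $h_j$ be the field of the all-positive tree of height $j$. At $\theta_c$ we have $h_1\ge1$ and
$$h_{j+1}\ge\tanh h_j\ge h_j/\sqrt{1+h_j^2}.$$
So $h_j\ge j^{-1/2}$ by induction. The roots of the all-positive and all-negative trees have marginals that differ by $\tanh h_r\ge(r+1)^{-1/2}>2\varepsilon$. Separating them takes $r$ rounds, and after $r$ rounds all the roots are separated.

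The number $t_j$ of isomorphism types of height $j$ satisfies $t_0=2$ and $t_{j+1}\ge t_j(t_j+1)/2$. Hence $t_2\ge6$ and $t_r\ge2\cdot3^{2^{r-2}}$, where $r=\Theta(\varepsilon^{-2})$. □

## 8 Conclusion

For the Friends and Smokers rule on bounded-degree networks, the uniqueness threshold marks how far weight-independent lifting can be improved in the worst case. For ranges ending at the threshold, the optimal size is $\exp(\Theta(\log^3(1/\varepsilon)))$, far below what early stopping can require. For ranges that extend past it, no grouping rule can guarantee more than a constant-factor saving while matching synchronous ground BP to a small constant error.

The linear bound relies on the uniform initial messages and the synchronous schedule. For exact marginals we have proved only $n/\mathrm{polylog}(n)$, and we have not determined the best power of the logarithm on forests. The critical size for models with several weights, or with larger factors, also remains open.
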